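# Topology Recovery in AC Power Grids with Small Correlated Gaussian Injections: Polynomial Time and Sharp Sample Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for learning a meshed grid from voltages alone use a linearized power flow and need injections that are nearly uncorrelated or of known covariance. When the variances are unknown, they also restrict triangles. This article gives an algorithm that needs none of these conditions. We consider the AC equations without shunts, exact phasor samples at every bus, and Gaussian injection fluctuations of size $\sigma$ with unknown covariance. Let $\Lambda$ bound the number of buses, the operating voltages, and the conditioning of the line admittances, the covariance and the power flow Jacobian. If $\sigma$ is below a fixed inverse power of $\Lambda$, then $\mathrm{poly}(\Lambda)\,\sigma^{-4}$ samples, one linear system and two semidefinite programs recover the exact topology with probability $0.9$. The guarantee covers every connected grid and all parameters within these bounds, with no genericity condition. For independent zero-mean injections, a thresholding rule recovers all lines between non-reference buses from $\mathrm{poly}(\Lambda)\,\sigma^{-2}$ samples. Both exponents of $\sigma$ are optimal for their model classes. The example that forces the exponent four uses a low-voltage operating point.

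## I. Introduction

Phasor measurement units record the bus voltages of a grid as its loads and generators fluctuate. Topology estimation asks whether these records reveal which lines are in service, when the injections and line parameters are unknown. Bulk grids make the question difficult in three ways. They contain triangles, their injections are correlated through weather and dispatch, and their power flows are nonlinear.

The first two difficulties are real obstructions in a linear Gaussian model. If correlation is unrestricted, every grid explains every voltage covariance. Even with independent injections, a tree and a complete graph can give the same covariance (Section VII). We show that the nonlinearity can be used, efficiently, to remove both obstructions.

### A. Prior Work

Bolognani et al. [2] recover radial grids from signs in the voltage concentration matrix. Our starting point is the work of Deka, Talukdar, Chertkov and Salapaka [1]. For linear power flows with independent injections, they recover every triangle-free grid and give sufficient conditions for grids with triangles. Their journal version [3] tolerates small correlations and meter noise. Rayas, Anguluri and Dasarathy [4] allow correlation in a linear model, provided that the injection covariance is known and an incoherence condition holds. Methods that apply to all topologies under AC power flow use measured currents or powers [5], [6]. The tutorial [7] surveys the area.

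Several ideas below come from elsewhere. That nonlinearity can identify simultaneous equations is classical in econometrics [8]. Chen, Li, Li and Zhang [9] learn quadratic images of Gaussians by sum-of-squares methods in a smoothed setting. Our samples are preimages under a quadratic map, and our guarantee is for the worst case. We estimate a log-density by Hyvärinen's score matching [10], which Pabbaraju et al. [11] analyzed for polynomial exponential families. Sum-of-squares constraints are expressed by Gram matrices as in [12]. The short-circuit solutions of an unloaded grid are familiar from the study of multiple load flow solutions [13].

### B. Contribution

We replace the concentration matrix of [1] by a quartic *concentration polynomial*. Under Assumptions 1 and 2 below, and for small $\sigma$, we prove the following.

1. The topology is recovered exactly from $\mathrm{poly}(\Lambda)\sigma^{-4}$ samples, in time polynomial in $\Lambda$ and $1/\sigma$. Admittances are estimated up to unavoidable scale factors (Theorem 5).
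2. For independent zero-mean injections, thresholding recovers all lines between non-reference buses from $\mathrm{poly}(\Lambda)\sigma^{-2}$ samples, whatever triangles are present (Theorem 7).
3. Neither exponent can be lowered in its model class, even with unlimited computation (Theorem 9).

To our knowledge, no published method has a finite-sample guarantee on all topologies from voltages alone when the injection covariance is unknown. The main new step is a convex method for extracting the power flow map from the sum of its squares. Short-circuit states certify that the method is exact, although no such state is ever observed.

Section II describes the grid model. Section III introduces the concentration polynomial and Section IV estimates it. Sections V and VI present the two learning algorithms. Section VII gives the lower bounds, and Section VIII concludes.

## II. Grid Structure and AC Power Flow

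**Structure**: The grid is an unknown connected graph $\mathcal G$ on buses $0,1,\dots,N$. Bus $0$ is the reference, with voltage $1$. Line $(ij)$ has admittance $y_{ij}$, the reciprocal of an impedance with nonnegative resistance and reactance. As in [1], there are no shunts.

Let $Y$ be the weighted Laplacian with the reference row and column removed. Put $b=Y\mathbf 1$, so that $b_i=y_{0i}$, or $0$ if that line is absent. Put $Z=Y^{-1}$ and $z_i=Ze_i$.

**AC power flow model**: We use the conjugate injections $\xi_i=p_i-\mathrm i q_i$. With $\circ$ denoting the entrywise product,

$$\xi(V)=\bar V\circ(YV-b),\qquad V\in\mathbb C^N. \tag{1}$$

We identify $\mathbb C^N$ with $\mathbb R^{2N}$. At an operating point $V^\circ$, with $\xi^\circ=\xi(V^\circ)$ and real Jacobian $M$,

$$\xi(V^\circ+h)=\xi^\circ+M\big(h+Q_\circ(h)\big),\qquad Q_\circ(h)=M^{-1}(\bar h\circ Yh). \tag{2}$$

The linear coupled model of [1] takes $V^\circ=\mathbf 1$, where $\xi^\circ=0$ and $M=Y$, and drops $Q_\circ$.

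Voltages do not change if the admittances and injections belonging to one component of $\mathcal G-0$ are multiplied by a common constant. Admittances can therefore be learned only up to one complex factor per component.

**Assumption 1**: For a known $\Lambda\ge2$, we have $N\le\Lambda$, $|V^\circ|\le\Lambda$, $\|M^{-1}\|\le\Lambda$, and $\Lambda^{-1}\le|y_{ij}|\le\Lambda$ on every line.

**Notation**: We write $a\lesssim a'$ if $a\le\Lambda^c a'$ for an absolute constant $c$. The symbol $\mathcal O(a)$ denotes a quantity of norm $\lesssim a$. Polynomials are in the $2N$ real coordinates, and $\|\cdot\|$ is the Euclidean norm of their coefficients. For bounded degree, this norm is equivalent under $\lesssim$ to the supremum on the unit ball. Translation by a vector of length $\lesssim1$ changes it by a factor $\lesssim1$.

Two consequences of Assumption 1 will be used throughout. First, all admittances lie in one quadrant, so

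$$|u^HYu|\ge\frac1{\sqrt2\,\Lambda}\sum_{(ij)}|u_i-u_j|^2\ge\frac{|u|^2}{\sqrt2\,\Lambda N^2}\qquad(u_0=0).$$

Also $\|Y\|\le2\Lambda^2$. Taking $u=e_i$ and $u=z_i$ gives

$$\|Y\|,\ \|Z\|,\ \|M\|\lesssim1,\qquad |Y_{ii}|,\ |Z_{ii}|\gtrsim1. \tag{3}$$

Second, put $\varrho=\Lambda^{-6}$. For $|h|\le\varrho$,

$$\|DQ_\circ(h)\|\le\tfrac12,\qquad |Q_\circ(h)|\le\tfrac14|h|. \tag{4}$$

Hence $\xi$ is injective on the ball $U=\{|V-V^\circ|<\varrho\}$. By the contraction principle, $\xi(U)$ contains $\xi^\circ+Mt$ whenever $|t|\le\varrho/2$.

## III. Higher-Order Graphical Model of Voltages

We keep the Gaussian part of the injection model of [1] and drop independence.

**Assumption 2**: The injections are i.i.d. copies of $\xi^\circ+\sigma g$. Here $g\sim\mathcal N(0,\Omega^{-1})$ on $\mathbb R^{2N}$, and $\Omega$ is an unknown matrix with $\Lambda^{-1}I\preceq\Omega\preceq\Lambda I$. If the injection lies in $\xi(U)$, the meters report the power flow solution in $U$. Otherwise the report is arbitrary.

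The algorithms are given $\Lambda$ and $\sigma$. Since a factor can be moved between $\sigma$ and $\Omega$, it suffices to know $\sigma$ up to a power of $\Lambda$.

Write $\langle v,w\rangle_\Omega=v^T\Omega w$ in real coordinates. Given that the injection lies in $\xi(U)$, the voltage has density proportional to

$$\exp\!\big(-\Phi(V)/2\sigma^2\big)\,|\det D\xi(V)|,\qquad \Phi(V)=\|\xi(V)-\xi^\circ\|_\Omega^2 . \tag{5}$$

We call the quartic $\Phi$ the **concentration polynomial**. When $V^\circ=\mathbf 1$, its quadratic part at $V^\circ$ is, up to scale, the concentration matrix of [1]. Its unloaded version is $\Phi_0(V)=\|\xi(V)\|_\Omega^2$.

A *Hermitian quadratic map* is a map $R:\mathbb C^N\to\mathbb C^N$ of the form $R(u)_a=\sum_{i,j}R_{a,ij}\bar u_iu_j$, with arbitrary complex coefficients. It satisfies $R(cu)=R(u)$ whenever $|c|=1$.

**Theorem 1.** *Define a real inner product by $\langle u,v\rangle_J=\langle Yu,Yv\rangle_\Omega$, and let $Q(u)=Z(\bar u\circ Yu)$.*

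*(a) Let $\Psi$ be $\Phi$ with its constant and linear terms in $V$ deleted. Then $\Phi_0=\Psi+V^HA_0V$ for a Hermitian matrix $A_0$.*

*(b) $\Phi_0(\mathbf 1+u)=\|u\|_J^2+2\langle u,Q(u)\rangle_J+\|Q(u)\|_J^2$.*

*(c) $Q$ is Hermitian quadratic, with $Q_{i,ij}=Z_{ii}Y_{ij}$ and $\sum_jQ_{i,ij}=Z_{ii}b_i$.*

*(d) If $u=\alpha z_i+\gamma z_j$, then $Q(u)=\alpha\bar u_i z_i+\gamma\bar u_j z_j$.*

*Proof.* We have $\Phi_0-\Phi=2\langle\xi^\circ,\xi(V)\rangle_\Omega-\|\xi^\circ\|_\Omega^2$. By (1), this is an affine function plus a Hermitian form. The polynomial $\Phi_0$ has no terms of degree below two, which proves (a). Part (b) follows from $\xi(\mathbf 1+u)=Y(u+Q(u))$. Part (c) follows from $Q_{a,ij}=Z_{ai}Y_{ij}$, and (d) from $Yu=\alpha e_i+\gamma e_j$. ∎

By (c), the topology can be read from $Q$. The difficulty is that the cubic term in (b) gives only the component of $Q(u)$ along $u$. Part (d) will supply the rest. It has a physical meaning: the voltages of the unloaded grid with buses $i$ and $j$ short-circuited lie in $\mathbf 1+\mathbb Cz_i+\mathbb Cz_j$.

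## IV. Estimation of the Concentration Polynomial

Given samples $V^1,\dots,V^n$, let $\hat p$ minimize the score matching objective

$$\sum_{t=1}^n\Big[\tfrac12|\nabla p(V^t)|^2-\nabla^2p(V^t)\Big] \tag{6}$$

over real polynomials of degree at most four with $p(0)=0$. Here $\nabla^2$ is the Laplace operator. The minimization is a linear system. Set $\hat\Phi=2\sigma^2\hat p$. This estimator ignores the determinant in (5), and the next theorem bounds the resulting bias.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, with $\sigma\le\Lambda^{-C_0}$ and $\Lambda^{C_0}\le n\le\sigma^{-5}$. Let $\Delta_k$ be the part of $\hat\Phi-\Phi$ of degree $k$ in $V-V^\circ$. With probability at least $0.9$, we have $|V^1-V^\circ|\lesssim\sigma$ and*

$$\|\Delta_k\|\lesssim\sigma+\sigma^{2-k}n^{-1/2},\qquad k=1,2,3,4.$$

*Proof.* Put $x=(V-V^\circ)/\sigma$ and $x_0=M^{-1}g$. The covariance of $x_0$ and its inverse have norm $\lesssim1$. Let $\mathcal A$ be the event that the injection lies in $\xi(U)$. On $\mathcal A$, (2) and (4) give

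$$x+\sigma Q_\circ(x)=x_0,\qquad \tfrac34|x|\le|x_0|\le\tfrac54|x|. \tag{7}$$

Off $\mathcal A$ we have $|x_0|\ge\varrho/2\sigma$, so $\Pr(\mathcal A^c)\lesssim\sigma^{12}$ by Markov's inequality. Thus all $n$ samples satisfy $\mathcal A$ with probability at least $0.99$, and we condition on this.

The samples of $x$ are then i.i.d. on the ball of radius $L=\varrho/\sigma$. Their density is $f=K_0e^{-\Pi+\psi}$, where $K_0\le\Lambda^{cN}$ and

$$\Pi(x)=\frac{\Phi(V^\circ+\sigma x)}{2\sigma^2},\qquad \psi(x)=\log\det\big(I+\sigma DQ_\circ(x)\big).$$

By (7), every moment of $f$ of fixed order is $\lesssim1$.

The change of variables only multiplies (6) by a constant, so we may analyze it in $x$. Let $\phi_a$ range over the monomials in $x$ of degrees one to four, and set

$$G_{aa'}=\mathbb E_f[\nabla\phi_a\cdot\nabla\phi_{a'}],\qquad w_a=\mathbb E_f[\nabla^2\phi_a].$$

The coefficient vector $\hat\kappa$ of the minimizer solves the empirical system $\hat G\hat\kappa=\hat w$.

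*Step 1: conditioning.* Every polynomial $q$ of degree at most three satisfies $\mathbb E\,q(x_0)^2\gtrsim\|q\|^2$. To see this, whiten $x_0$ and expand in Hermite polynomials. Both changes of basis have inverses of norm $\lesssim1$.

On $\mathcal A$ we have $|x-x_0|\lesssim\sigma|x_0|^2$. Hence the moments of $f$ and of $x_0$ up to degree six differ by $\mathcal O(\sigma)$, and the same lower bound holds under $f$ when $C_0$ is large. Applying it to the partial derivatives of a quartic gives $\|G^{-1}\|\lesssim1$.

*Step 2: bias.* Integration by parts gives

$$w_a=\mathbb E_f\big[\nabla\phi_a\cdot\nabla(\Pi-\psi)\big]+\text{boundary term}.$$

On the sphere $|x|=L$, (4) and (7) give $\psi\le2N$ and $\Pi\gtrsim L^2$. The boundary term is therefore at most $(\Lambda L)^{c\Lambda}\exp(-L^2/\Lambda^c)$. This is below $\sigma^3$ when $C_0$ is large.

Next,

$$\partial_v\psi=\sigma\operatorname{tr}\big[(I+\sigma DQ_\circ(x))^{-1}DQ_\circ(v)\big].$$

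By (4), the Neumann series gives $\nabla\psi=\nabla\psi_2+\mathcal O(\sigma^3|x|^2)$. Here $\psi_2$ is the Taylor polynomial of degree two, whose linear part is $\mathcal O(\sigma)$ and whose quadratic part is $\mathcal O(\sigma^2)$. The coefficient vector $\kappa$ of $\Pi-\psi_2$ thus satisfies $|\kappa|\lesssim1$ and $|G\kappa-w|\lesssim\sigma^3$.

*Step 3: sampling error.* Each entry of $\hat G$ and $\hat w$ averages variables of variance $\lesssim1$. By Chebyshev's inequality, with probability at least $0.95$,

$$\|\hat G-G\|+|\hat w-w|\lesssim n^{-1/2},\qquad |x^1|\lesssim1.$$

Then $\hat G$ is positive definite and $\|\hat G^{-1}\|\lesssim1$. Since

$$\hat G(\hat\kappa-\kappa)=(\hat w-w)+(w-G\kappa)+(G-\hat G)\kappa,$$

we obtain $|\hat\kappa-\kappa|\lesssim\sigma^3+n^{-1/2}$.

Returning to $V$ multiplies the coefficients of degree $k$ by $2\sigma^{2-k}$. The term $\psi_2$ contributes $\mathcal O(\sigma^2)$, and only in degrees one and two. The stated bounds follow. ∎

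**Remark (nearly Gaussian injections).** Suppose that $\mathbb E|g|^{12}\lesssim1$, and that the moments of $g$ up to degree eight are within $\zeta\le\Lambda^{-C_0}$ of the Gaussian ones. Then Theorem 2 holds with $n^{-1/2}+\zeta$ in place of $n^{-1/2}$.

Indeed, iterate (7). On $\mathcal A$, each monomial of degree at most six in $x$ equals a fixed polynomial of degree at most eight in $x_0$, up to $\mathcal O(\sigma^3(1+|x_0|^9))$. The event $\mathcal A^c$ contributes $\mathcal O(\sigma^4)$ to the mean of that polynomial. So $G$ and $w$ differ from their Gaussian values by $\mathcal O(\sigma^3+\zeta)$. The bound on $\Pr(\mathcal A^c)$ and Step 3 use only twelve moments.

## V. Topology Learning using Semidefinite Programming

The algorithm has two convex stages. The first removes the unknown loading, and the second recovers $Q$.

### A. Removing the Load

By Theorem 1(a), $\Phi_0$ is known up to a Hermitian form. The next result shows that the correct form has the least trace among those that make the polynomial nonnegative.

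**Theorem 3.** *Let $0<\epsilon\le1$, and let $E$ be Hermitian with $\operatorname{tr}E\le\epsilon$. Suppose that*

$$\Phi_0(V)+V^HEV\ge-\mathcal O(\epsilon)\,(|V|^2+|V|^4)\qquad\text{for all }V.$$

*Then $\|E\|\lesssim\sqrt\epsilon$.*

*Proof.* We claim that, for some $K\lesssim1$, every bus $j$ and every $|h|\le1$,

$$(e_j+h)^HE(e_j+h)\ge-K(|h|^2+\epsilon). \tag{8}$$

Suppose first that $b_j\ne0$, and put $t=b_j/Y_{jj}$. By (3), both $|t|$ and $1/|t|$ are $\lesssim1$. By (1), $\xi(te_j)=0$. This is the state in which every non-reference bus other than $j$ is short-circuited. Hence $\Phi_0(t(e_j+h))\lesssim|h|^2$. Apply the hypothesis at $V=t(e_j+h)$ and divide by $|t|^2$.

Suppose next that $b_j=0$. For real $t\to0$ we have $\xi(t(e_j+h))=-t\,\bar h\circ b+O(t^2)$. Apply the hypothesis at $V=t(e_j+h)$, divide by $t^2$, and pass to the limit. This proves (8).

With $h=0$, (8) gives $E_{jj}\ge-K\epsilon$ for every $j$. The trace bound then gives $|E_{jj}|\lesssim\epsilon$. Now take $h=\omega\sqrt\epsilon\,e_k$, with $k\ne j$ and $|\omega|=1$. Then (8) gives $2\sqrt\epsilon\operatorname{Re}(\omega E_{jk})\ge-\mathcal O(\epsilon)$ for every such $\omega$. Hence $|E_{jk}|\lesssim\sqrt\epsilon$. ∎

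### B. Recovering the Quadratic Map

The equation $\|R(u)\|_J^2=\|Q(u)\|_J^2$ is not a convex constraint on $R$. We relax it to an inequality and show that nothing is lost.

**Theorem 4.** *Let $0<\eta\le1$, and let $R$ be a Hermitian quadratic map such that, for all $u$,*

$$|\langle u,R(u)-Q(u)\rangle_J|\lesssim\eta|u|^3,\qquad \|R(u)\|_J^2\le\|Q(u)\|_J^2+\mathcal O(\eta)|u|^4.$$

*Then $\|R-Q\|\lesssim\eta^{1/4}$.*

*Proof.* Put $F=R-Q$. By (3), $\|\cdot\|_J$ is equivalent to the Euclidean norm under $\lesssim$. Since $F(cu)=F(u)$ for $|c|=1$, the hypotheses give, for $|u|\lesssim1$,

$$|\langle cu,F(u)\rangle_J|\lesssim\eta\qquad\text{for all }|c|=1, \tag{9}$$

$$\|F(u)\|_J^2\le-2\langle Q(u),F(u)\rangle_J+\mathcal O(\eta). \tag{10}$$

*One short circuit.* By Theorem 1(d), $Q(z_i)=\bar Z_{ii}z_i$ is a complex multiple of $z_i$. So (9) bounds the right side of (10) by $\mathcal O(\eta)$, and

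$$|F(z_i)|\lesssim\sqrt\eta. \tag{11}$$

*Two short circuits.* Let $F(v,v')_a=\sum_{k,l}F_{a,kl}\bar v_kv'_l$. Fix $i\ne j$. For $|\omega|=1$, define

$$u_\omega=z_i+\omega z_j,\qquad H(\omega)=\omega F(z_i,z_j)+\bar\omega F(z_j,z_i).$$

By (11), $F(u_\omega)=H(\omega)+\mathcal O(\sqrt\eta)$. Apply (9) at $u_\omega$ and at $u_{-\omega}$, and use $H(-\omega)=-H(\omega)$. This gives, for both signs,

$$|\langle c(z_i\pm\omega z_j),H(\omega)\rangle_J|\lesssim\sqrt\eta\qquad\text{for all }|c|=1.$$

Adding and subtracting shows that $\langle cz_i,H(\omega)\rangle_J$ and $\langle cz_j,H(\omega)\rangle_J$ are $\mathcal O(\sqrt\eta)$ for every unit $c$.

By Theorem 1(d), $Q(u_\omega)$ is a complex combination of $z_i$ and $z_j$ with coefficients $\mathcal O(1)$. Therefore $|\langle Q(u_\omega),F(u_\omega)\rangle_J|\lesssim\sqrt\eta$. Now (10) gives $|H(\omega)|\lesssim\eta^{1/4}$. Taking $\omega=1$ and $\omega=\mathrm i$, we obtain $|F(z_i,z_j)|\lesssim\eta^{1/4}$.

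Finally, $e_k=\sum_iY_{ik}z_i$. Each coefficient $F_{a,kl}=F(e_k,e_l)_a$ is thus a combination of the quantities just bounded, with weights $\mathcal O(1)$. ∎

### C. Learning General Grids

Let $\mathbf m(V)$ list the real monomials of degrees one and two, and let $\mathbf m_2(u)$ list those of degree two. In real coordinates, a Hermitian quadratic map is $R(u)=\mathsf R\,\mathbf m_2(u)$, where the matrix $\mathsf R$ depends linearly on $R$.

---

**Algorithm 1: Topology Learning using Semidefinite Programming**

**Input:** $\hat\Phi$ from (6), a bound $B$, tolerances $\epsilon,\eta,\tau_1$
**Output:** Grid $\mathcal G$

1. Delete the constant and linear terms of $\hat\Phi$ to obtain $\hat\Psi$.
2. Minimize $\operatorname{tr}A$, to accuracy $\epsilon$, over Hermitian $A$ and $X\succeq0$ subject to
$$\operatorname{tr}X\le B,\qquad\|\mathbf m^TX\mathbf m-\hat\Psi-V^HAV\|\le\epsilon.$$
Set $\hat\Phi_0=\mathbf m^TX\mathbf m$.
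3. Let $u^T\hat Ju$, $\hat P_3$ and $\hat P_4$ be the parts of $\hat\Phi_0(\mathbf 1+u)$ of degrees two, three and four.
4. Find a Hermitian quadratic map $R$ and a matrix $X'\succeq\mathsf R^T\hat J\mathsf R$ with
$$\operatorname{tr}X'\le B,\qquad\|2u^T\hat JR(u)-\hat P_3\|\le\eta,\qquad\|\mathbf m_2^TX'\mathbf m_2-\hat P_4\|\le\eta.$$
5. For $i\ne j$, insert $(ij)$ if $|R_{i,ij}|\ge\tau_1$. Insert $(0i)$ if $|\sum_jR_{i,ij}|\ge\tau_1$.

---

When $\hat J\succ0$, the matrix inequality in Step 4 is linear by a Schur complement. Steps 2 and 4 are then semidefinite programs.

**Theorem 5.** *There are an absolute constant $C$ and choices of $B,\epsilon,\eta,\tau_1$, each a fixed power of $\Lambda$, with the following property. Let Assumptions 1 and 2 hold, with $\sigma\le\Lambda^{-2C}$ and $n=\lceil\Lambda^C\sigma^{-4}\rceil$. With probability at least $0.9$, Algorithm 1 returns exactly $\mathcal G$. It also yields every admittance with relative error at most $1/\Lambda$, up to one complex factor per component of $\mathcal G-0$. The number of arithmetic operations is polynomial in $n$ and $\Lambda$.*

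*Proof.* We fix $B$ and $\tau_1$ first, then $\eta$, then $\epsilon$, and $C$ last. None of the implied constants below depends on the last three choices. We work on the event of Theorem 2.

*Step 2.* We have $\|\hat\Psi-\Psi\|\lesssim\sigma+\sigma^{-2}n^{-1/2}$, which is at most $\epsilon/2$ for large $C$. Being a sum of squares, $\Phi_0$ equals $\mathbf m^TX_0\mathbf m$ with $X_0\succeq0$ and $\operatorname{tr}X_0\lesssim1$. For large $B$, the pair $(A_0,X_0)$ satisfies the trace and norm constraints with slack.

The returned $A$ therefore has $\operatorname{tr}E\le\epsilon$, where $E=A-A_0$. Moreover,

$$0\le\hat\Phi_0=\Phi_0+V^HEV+e(V),$$

where $\|e\|\le2\epsilon$ and $e$ has only terms of degrees two to four. Theorem 3 gives $\|\hat\Phi_0-\Phi_0\|\lesssim\sqrt\epsilon$.

*Step 4.* By Theorem 1(b), $\hat J$, $\hat P_3$ and $\hat P_4$ are within $\mathcal O(\sqrt\epsilon)$ of $J$, $2\langle u,Q\rangle_J$ and $\|Q\|_J^2$. Choose $\epsilon$ small relative to $\eta^2$. Then $\hat J\succeq J/2$. The choice $R=Q$, $X'=\mathsf R^T\hat J\mathsf R$ satisfies the trace and norm constraints with slack.

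Every feasible $R$ satisfies

$$R(u)^T\hat JR(u)\le\hat P_4(u)+\mathcal O(\eta)|u|^4,$$

so $\|R\|\lesssim1$. Replacing the estimated quantities by the true ones thus costs $\mathcal O(\eta)$. The hypotheses of Theorem 4 hold, and $\|R-Q\|\lesssim\eta^{1/4}$.

*Step 5.* By Theorem 1(c) and (3), the quantities $Q_{i,ij}$ for $i\ne j$ and $\sum_jQ_{i,ij}$ vanish on absent lines. On present lines they have modulus $\gtrsim1$. Choose $\tau_1$ below half of this lower bound and $\eta$ small. Then Step 5 makes no error.

*Admittances.* The same coefficients estimate $Z_{ii}y_{ij}$ and $Z_{ii}y_{0i}$ with relative error $\lesssim\eta^{1/4}$. On a line $(ij)$, the ratio $R_{i,ij}/R_{j,ji}$ estimates $Z_{ii}/Z_{jj}$. Fix a bus $k$ in a component of $\mathcal G-0$, and multiply these ratios along a spanning tree of the component. This estimates $Z_{kk}y$ for every line meeting the component. Each product has at most $N$ factors, so the relative error is still $\lesssim\eta^{1/4}$. It is below $1/\Lambda$ for small $\eta$.

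*Complexity.* The linear system and both programs have size polynomial in $N$. Each feasible set lies in a ball of radius $\Lambda^{O(1)}$. Each also contains a ball of radius $\Lambda^{-O(1)}$, as one sees by adding a small multiple of the identity to $X_0$ or $X'$. The ellipsoid method [14] therefore solves both programs to the required accuracy in polynomial time. ∎

A majority vote over $O(\log(1/\delta))$ independent batches lowers the probability of a wrong topology to $\delta$. By the remark in Section IV, Theorem 5 also holds for non-Gaussian injections with moment error $\zeta\le\Lambda^{-C}\sigma^2$.

## VI. Topology Learning using Thresholding

Theorem 2 estimates cubic coefficients from fewer samples than quartic ones. We now give a rule that uses only cubic coefficients, in the manner of the sign rule of [1]. For distinct non-reference buses $j,k$, define

$$T_{jk}=\partial_j^2\bar\partial_k\Phi(V^\circ),$$

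where $\partial_j=\partial/\partial V_j$ and $\bar\partial_k=\partial/\partial\bar V_k$. Unlike the concentration matrix, $T$ has no entries between two-hop neighbors.

**Theorem 6.** *Let Assumptions 1 and 2 hold.*

*(a) If $(jk)$ is not a line, then $T_{jk}=0$.*

*(b) If $(jk)$ is a line, then $T_{jk}\ne0$ for all $\Omega$ outside a proper linear subspace, which depends on the grid and the operating point.*

*(c) If $V^\circ=\mathbf 1$ and injections at different buses are independent, then every line $(jk)$ satisfies*

$$\max(|T_{jk}|,|T_{kj}|)\ge2\Lambda^{-3}. \tag{12}$$

*Proof.* Regard $\xi$ as a vector of $2N$ real polynomials. By (1), $\partial_j^2\xi=0$. Also $\partial_j\bar\partial_k\xi\neq0$ exactly when $(jk)$ is a line. Differentiating $\Phi$ gives

$$T_{jk}=4\,(\partial_j\xi)^T\,\Omega\,(\partial_j\bar\partial_k\xi),$$

which proves (a).

The vector $\partial_j\xi(V^\circ)$ is nonzero because $M$ is invertible. For nonzero complex vectors $v,v'$, the matrix $vv'^T+v'v^T$ is nonzero. Hence $v^T\Omega v'$ is a nonzero linear function of the real symmetric matrix $\Omega$. This proves (b).

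In case (c) we can write

$$\|\xi\|_\Omega^2=\sum_i\big[a_i|\xi_i|^2+\operatorname{Re}(c_i\xi_i^2)\big],\qquad a_i-|c_i|\ge\Lambda^{-1}.$$

Substitute $\xi_i=(1+\bar u_i)(Yu)_i$. The terms of degree two in $u$ and degree one in $\bar u$ are

$$\sum_i\big[a_iu_i|(Yu)_i|^2+c_i\bar u_i(Yu)_i^2\big].$$

Therefore $T_{jk}=2(a_jY_{jj}\bar Y_{jk}+c_kY_{jk}^2)$.

Label the ends of the line so that $a_j\ge a_k$. Since all admittances lie in one quadrant, $|Y_{jj}|\ge|y_{jk}|$. It follows that

$$|T_{jk}|\ge2|y_{jk}|^2(a_k-|c_k|)\ge2\Lambda^{-3}.\qquad∎$$

---

**Algorithm 2: Topology Learning using Thresholding**

**Input:** $\hat\Phi$ from (6) and the first sample $V^1$
**Output:** Lines between non-reference buses

1. For all $j\ne k$, compute $\hat T_{jk}=\partial_j^2\bar\partial_k\hat\Phi(V^1)$.
2. Insert $(jk)$ if $\max(|\hat T_{jk}|,|\hat T_{kj}|)\ge\Lambda^{-3}$.

---

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, with $\sigma\le\Lambda^{-2C}$ and $n=\lceil\Lambda^C\sigma^{-2}\rceil$. With probability at least $0.9$, Algorithm 2 inserts no false line and inserts every line satisfying (12). In particular, it is exact on the non-reference buses of every grid when $V^\circ=\mathbf 1$ and the injections are independent.*

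*Proof.* On the event of Theorem 2,

$$|\hat T_{jk}-T_{jk}|\lesssim\|\Delta_3\|+(\|\Phi\|+\|\Delta_4\|)\,|V^1-V^\circ|\lesssim\sigma+\sigma^{-1}n^{-1/2}.$$

This is below $\Lambda^{-3}$ for large $C$. Apply Theorem 6. ∎

The last case is the injection model of [1], now under AC power flow and with no condition on triangles.

## VII. Test Cases and Sample Lower Bounds

We give two small test cases, solved by hand, which show that the exponents in Theorems 5 and 7 are necessary. In this section the models are fixed and $\sigma\to0$. The constants in $O(\cdot)$ may depend on the models.

**Theorem 8.** *Let two models have different topologies and the same operating point $V^\circ$. Suppose that $\Phi-\Phi'=O(|V-V^\circ|^{k+2})$ near $V^\circ$, where $k\in\{1,2\}$. If $k=2$, shift the mean injection of the second model by a suitable $O(\sigma^2)$. Then there is $c>0$ such that, for small $\sigma$, no estimator using $n\le c\sigma^{-2k}$ samples returns the correct topology with probability $2/3$ under both models.*

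*Proof.* Let $f$ and $f'$ be the densities of $x=(V-V^\circ)/\sigma$ given by the change of variables in (5). We compare them on $|x|\le\log(1/\sigma)$. Under either model, the remaining probability is smaller than every power of $\sigma$.

The Hessians of $\Phi$ and $\Phi'$ agree at $V^\circ$, so $M^T\Omega M=M'^T\Omega'M'$. Taking determinants gives $f(0)=f'(0)$. Expanding (5),

$$\log(f/f')=\sigma\,\ell^Tx+O\big(\sigma^k(1+|x|^4)\big),$$

where the fixed vector $\ell$ comes from the Jacobian determinants.

If $k=1$, the first term is absorbed by the second. If $k=2$, shift the second mean by $\sigma^2v$. This adds $\sigma\langle v,M'x\rangle_{\Omega'}+O(\sigma^2(1+|x|^2))$ to $\log f'$. Choose $v$ to cancel $\ell$. The operating point moves by $O(\sigma^2)$, so Assumption 1 persists with a fixed $\Lambda$.

In both cases $|\log(f/f')|=O(\sigma^k(1+|x|^4))$, which tends to zero uniformly on the region considered. The squared Hellinger distance between the sample laws is therefore $O(\sigma^{2k})$. The total variation distance between $n$ samples is at most $\sqrt n$ times the Hellinger distance [15, Ch. 2]. For small $c$ it is below $1/10$, so the two success probabilities sum to at most $1.1$. ∎

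**Theorem 9.** *Fix a sufficiently large $\Lambda$. There is $c>0$ such that, for small $\sigma$, the following hold for any estimator that recovers the lines between non-reference buses with probability $2/3$.*

*(a) If it succeeds on all models satisfying Assumptions 1 and 2 with $V^\circ=\mathbf 1$ and independent injections, it needs $c\sigma^{-2}$ samples.*

*(b) If it succeeds on all models satisfying Assumptions 1 and 2, it needs $c\sigma^{-4}$ samples.*

*Proof.* In each pair below, the two grids differ in a line between non-reference buses. We use real admittances. Multiplying all admittances and injections by $-\mathrm i$ gives the same examples with lossless lines.

(a) Take $V^\circ=\mathbf 1$ and $\|\xi\|_\Omega^2=\xi^HW\xi$, with

$$Y=\begin{pmatrix}1&-1&0\\-1&10&-1\\0&-1&1\end{pmatrix},\qquad W=\operatorname{diag}(126,1,126),$$

$$Y'=\begin{pmatrix}5/2&-1&-1/2\\-1&3&-1\\-1/2&-1&5/2\end{pmatrix},\qquad W'=\operatorname{diag}(14,36,14).$$

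The first grid is a tree. The second is the complete graph on four buses. Direct multiplication gives

$$YWY=Y'W'Y'=\begin{pmatrix}127&-136&1\\-136&352&-136\\1&-136&127\end{pmatrix}.$$

The quadratic parts of $\Phi$ and $\Phi'$ agree, and Theorem 8 applies with $k=1$.

(b) Join buses $1$ and $2$ to the reference by unit admittances, and to each other by the admittance $(\lambda-1)/2$. The line $(12)$ is absent for $\lambda=1$ and present for $\lambda=5$.

Take $V^\circ=(\tfrac13,\tfrac13)$. Write $V-V^\circ=(s+d,\,s-d)$, with $s=s_1+\mathrm is_2$ and $d=d_1+\mathrm id_2$. By (1), the half-sum and half-difference of the two entries of $\xi-\xi^\circ$ are

$$\tfrac13s-\tfrac23\bar s+|s|^2+\lambda|d|^2,\qquad \tfrac\lambda3d-\tfrac23\bar d+\bar ds+\lambda\bar sd.$$

Their real and imaginary parts are nonzero multiples of

$$\begin{aligned}
\chi_1&=s_1-3|s|^2-3\lambda|d|^2, &\chi_2&=s_2,\\
\chi_3&=d_1+\tfrac{3(\lambda+1)}{\lambda-2}(s_1d_1+s_2d_2), &\chi_4&=d_2+\tfrac{3(\lambda-1)}{\lambda+2}(s_1d_2-s_2d_1).
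\end{aligned}$$

Both Jacobians are thus invertible. For each $\lambda$ there is a positive definite $\Omega$ with $\Phi=\chi_1^2+\chi_2^2+\chi_3^2+7\chi_4^2$.

The quadratic parts for $\lambda=5$ and $\lambda=1$ agree. The cubic parts differ by

$$24\big[-s_1(d_1^2+d_2^2)+d_1(s_1d_1+s_2d_2)+d_2(s_1d_2-s_2d_1)\big]=0.$$

Theorem 8 applies with $k=2$. ∎

The operating point in (b) satisfies Assumption 1 but lies on a low-voltage branch. For arbitrarily correlated injections near the flat profile, our results place the worst-case exponent between two and four, and we do not determine it.

## VIII. Conclusion

We have shown that small Gaussian fluctuations under AC power flow reveal the topology of every connected grid within the stated conditioning bounds, in polynomial time and without knowledge of the injection covariance. The information lies in the cubic and quartic terms of the voltage log-density, which linearization discards. Recovery with triangles and independent zero-mean injections needs order $\sigma^{-2}$ samples. Recovery with arbitrary correlation at an arbitrary nonsingular operating point needs order $\sigma^{-4}$. Both rates are attained up to factors polynomial in $\Lambda$.

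The powers of $\Lambda$ are not optimized, and we make no claim about practical sample sizes. The guarantees require exact phasors at all buses and injections whose low-order moments are very close to Gaussian. Larger fluctuations, shunts, voltage-controlled buses and unmetered buses are not covered.
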